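# Affine-Invariant Online Optimization: The Optimal Second-Order Regret and Its Leading Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online linear optimization with bounded losses, where $T$ loss vectors in $\mathbb R^d$ have rank $r$ and the comparator's squared losses sum to at most $V$. The main theorem of Koren and Livni gives regret $O(\sqrt{rV\log T}+r\log T)$. We determine the minimax regret up to absolute constants for all $2\le r\le d$ and $0<V\le T$. The additive term need not depend on the horizon, and the ambient dimension enters only through $\log\min\{r,d/r\}$. We also find the exact leading constant. If $d$ is unrestricted, $r\to\infty$ and $r\log r\ll V\ll T$, the minimax regret is $(1+o(1))\sqrt{rV\log(rT/V)}$. Both results carry over to low-rank experts.

## 1 Introduction

In online linear optimization, a learner repeatedly picks a point $x_t$ in a convex set $\mathcal X\subseteq\mathbb R^d$ and then pays $g_t^\top x_t$. Two quantities are attached to each comparator $x\in\mathcal X$:

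$$\mathrm{Regret}_T(x)=\sum_{t=1}^Tg_t^\top(x_t-x),\qquad V_T(x)=\sum_{t=1}^T(g_t^\top x)^2 .$$

Neither depends on a choice of coordinates. Koren and Livni [11] bounded the first by the second, assuming only that the losses lie in $[-1,1]$. For every step size $\eta<1$, their Online Lazy Newton algorithm has regret

$$O\Big(\frac r\eta\log T+\eta V_T(x)\Big),$$

where $r$ is the rank of $g_1,\dots,g_T$. Against comparators with $V_T(x)\le V$, tuning gives $O(\sqrt{rV\log T}+r\log T)$.

What is the best possible guarantee of this kind? We show that the two logarithms hide three separate costs:

- Locating the comparator to the precision $\sqrt{V/T}$ of its typical loss puts $\log(T/V)$ under the square root.
- Not knowing the span of the losses adds $\log\min\{r,d/r\}$ under the square root.
- A limited number of rounds can cost a constant each, even when $V$ is tiny. Their number does not grow with $T$.

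We prove matching upper and lower bounds for all three. In high dimension and for $r\log r\ll V\ll T$, the first two costs add, each with coefficient exactly one.

The upper bound comes from a lazy Newton method that inserts one suitably chosen vector into its regularizer whenever the rank grows. The lower bound comes from a hierarchy of Hadamard transforms, which lets an adversary ask many informative questions per unit of rank.

### 1.1 Related work

The closest work is [11], and we keep its quadratic surrogate losses. These and the log-determinant argument descend from Online Newton Step [7], whose invariance under bounded predictions was studied in [15]. Hazan, Koren, Livni and Mansour [8] introduced low-rank experts and proved the bounds $\Omega(\sqrt{rT})$ and $O(r\sqrt T)$. Using John's ellipsoid, and revising the regularizer when the rank grows, are ideas from their paper.

Later algorithms obtain $\widetilde O(\sqrt{rV_T(x)})$ without tuning, with logarithms of the horizon hidden in the notation; see Cutkosky [5], Chen, Luo and Wei [4], and the related unconstrained bounds of [16]. MetaGrad [18] has a similar guarantee for a different variance, centered at the learner's decisions. Cai et al. [2] obtain a horizon-free, rank-adaptive bound for inverse optimization, where the comparator is at least as good as the learner in every round.

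With unbounded comparators, nontrivial invariant bounds are impossible in dimension two and above [12, 3]. Logarithmic penalties for adaptively chosen covariates are known in regression [10, 13].

Several of our tools also have precedents. The inserted vectors are an online, triangular analogue of barycentric spanners [1]. Counting rounds of large leverage is familiar from linear bandits [14]. In the lower bounds, spending one dimension to separate experts by their history resembles branching experts [6], and recentering at the current estimate is the idea behind feedback coding [17].

## 2 Setup and Main Results

Let $\mathcal X\subseteq\mathbb R^d$ be compact and convex, and let $1\le r\le d$. A sequence $g_1,\dots,g_T$ is *admissible* if it has rank at most $r$ and $|g_t^\top x|\le1$ for all $t$ and all $x\in\mathcal X$. Define

$$\mathcal R(d,r,T,V)=\sup_{\mathcal X}\ \inf_{\text{learner}}\ \sup\big\{\mathrm{Regret}_T(x):\ g_1,\dots,g_T\text{ admissible},\ x\in\mathcal X,\ V_T(x)\le V\big\}.$$

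The learner knows $\mathcal X$ and the four parameters, and $\mathcal R$ is nondecreasing in each parameter. We take learners to be deterministic, since on a fixed sequence a randomized learner has the same expected regret as its mean. Our upper bounds extend to convex losses by taking $g_t$ to be a subgradient at $x_t$.

**Notation.** Logarithms are natural, constants in $O,\Omega,\Theta$ are absolute, and $A^\dagger$ is the pseudoinverse. Throughout,

$$m=\min\{r,d/r\},\qquad \mu=\log(em).$$

### 2.1 Main Results

Our first theorem has the form of [11, Theorem 1], with a smaller logarithm and no restriction on the step size.

**Theorem 1.** *For every $\eta>0$, Algorithm 1 guarantees, for all admissible sequences, all $x\in\mathcal X$ and all $\varepsilon\in(0,1]$,*

$$\mathrm{Regret}_T(x)\le\frac\eta2V_T(x)+\frac{(1+\varepsilon)r}{2\eta}\log\Big(e^2m\Big(1+\frac{\eta^2T}r\Big)\Big)+\frac1{\varepsilon^2}\,O\Big(r+\frac{r\mu}{\log(e+\eta)}\Big).$$

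After tuning, this is optimal in every regime.

**Theorem 2.** *For all $2\le r\le d$, $T\ge1$ and $0<V\le T$,*

$$\mathcal R(d,r,T,V)=\Theta\left(\min\left\{T,\ \sqrt{rV\log\frac{emT}V}+\frac{r\mu}{\log(e+r\mu/V)}+r\right\}\right).$$

The leading constant is optimal too.

**Theorem 3.** *Suppose that $r\to\infty$, $V/(r\mu)\to\infty$ and $T/V\to\infty$. Suppose also that either $d\ge r^5$ or $\log m=o(\log(T/V))$. Then*

$$\mathcal R(d,r,T,V)=(1+o(1))\sqrt{rV\log\frac{mT}V}.$$

Finally, most of the gain survives when $r$ and $V$ are unknown.

**Theorem 4.** *There is an algorithm, given only $\mathcal X$ and $T$, with the following guarantee. On every admissible sequence of rank $r\ge1$ and for every $x\in\mathcal X$, with $\bar V=\max\{1,V_T(x)\}$,*

$$\mathrm{Regret}_T(x)=O\left(\sqrt{\bar V\Big(r\log\frac{erT}{\bar V}+\log\bar V\Big)}+r\log(er)\right).$$

### 2.2 Discussion

The table compares the two guarantees for $T\ge r^3$. The asymptotic entries are for $r\to\infty$.

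| Regime | Order of the bound from [11] | Minimax regret |
|---|---|---|
| $V=1$ | $r\log T$ | $\Theta(r+\sqrt{r\log T})$ |
| $V=T/r$, $d=r$ | $\sqrt{T\log T}$ | $(1+o(1))\sqrt{T\log r}$ |
| $V=T/r$, $d\ge r^5$ | $\sqrt{T\log T}$ | $(1+o(1))\sqrt{2T\log r}$ |
| $V=T$ | $\sqrt{rT\log T}$ | $\Theta\big(\sqrt{rT\log(e\min\{r,d/r\})}\big)$ |

In the two middle rows, hiding the span costs exactly a factor $\sqrt2$. The last row shows that, for growing $r$, the rate $\sqrt{rT}$ is attainable precisely when $d=O(r)$.

Outside the range of Theorem 3, and in particular at $V=T$, we determine the order of the regret but not its leading constant. We do not claim that Theorem 4 is optimal among untuned algorithms.

## 3 The Anchored Lazy Newton Algorithm

We may assume that $\mathcal X$ spans $\mathbb R^d$. Otherwise we work in its span, and the inequalities below remain true with the original $d$. Then

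$$\|g\|=\max_{x\in\mathcal X}|g^\top x|$$

is a norm, and $\|g_t\|\le1$. John's theorem [9], applied to $\mathrm{conv}(\mathcal X\cup-\mathcal X)$, provides $H\succ0$ such that $x^\top Hx\le d$ on $\mathcal X$ and $g^\top H^{-1}g\le\|g\|^2$ for all $g$. Set $A_0=(r/d)H$ if $d<r^2$, and $A_0=0$ otherwise.

> **Algorithm 1: Anchored Lazy Newton**
>
> Start with $y_0=0$ and $U_0=\{0\}$. For $t=1,\dots,T$:
>
> 1. Play a minimizer $x_t$ over $\mathcal X$ of $F_{t-1}(x)=y_{t-1}^\top x+\frac12x^\top A_{t-1}x$, and observe $g_t$.
> 2. *Ordinary round.* If $g_t\in U_{t-1}$, set $y_t=y_{t-1}+\eta g_t$ and $A_t=A_{t-1}+\eta^2g_tg_t^\top$.
> 3. *Anchor round.* Otherwise, let $v$ minimize $\|\cdot\|$ over $g_t+U_{t-1}$. Form the *anchor* $b=v/\|v\|$, and set $y_t=y_{t-1}$ and $A_t=A_{t-1}+bb^\top$.
> 4. Set $U_t=U_{t-1}+\mathbb Rg_t$.

There are at most $r$ anchor rounds, and the anchors chosen so far span $U_t$. Among the unit vectors of $U_t$, the new anchor is as far as possible from $U_{t-1}$. An adversary therefore gains nothing by revealing a direction at a tiny scale and magnifying it later.

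Up to tie-breaking, the algorithm commutes with invertible linear changes of coordinates. With $A_0=0$ it needs neither $r$ nor $H$, and the analysis below then holds in every dimension with $m$ replaced by $r$.

## 4 Application: Low Rank Experts

Here $\mathcal X$ is the simplex on $N$ experts and $g_t\in[-1,1]^N$. The norm above is $\ell_\infty$, so each anchor is found by a linear program.

Consider loss sequences of rank at most $r$ in which some best expert $i$ has $\sum_tg_t(i)^2\le V$. Let $\mathcal R_{\rm exp}(r,T,V)$ be the supremum over $N$ of the minimax regret to the best expert on these sequences.

**Theorem 5 (Low Rank Experts).** *For $r,T\ge3$ and $0<V\le T$,*

$$\mathcal R_{\rm exp}(r,T,V)=\Theta\left(\min\left\{T,\ \sqrt{rV\log\frac{rT}V}+\frac{r\log r}{\log(e+(r\log r)/V)}+r\right\}\right).$$

*If $r$, $V/(r\log r)$ and $T/V$ tend to infinity, then $\mathcal R_{\rm exp}(r,T,V)=(1+o(1))\sqrt{rV\log(rT/V)}$.*

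## 5 Analysis

### 5.1 Upper bounds

For an ordinary round put $p_t=\eta^2g_t^\top A_{t-1}^\dagger g_t$. Let $\nu(\alpha)$ be the number of ordinary rounds with $p_t>\alpha$.

**Lemma 6.** *For every set $S$ of ordinary rounds,*

$$\sum_{t\in S}\log(1+p_t)\le r\log\big(m(1+\eta^2|S|/r)\big).\tag{1}$$

*Consequently, for every $\alpha>0$,*

$$\nu(\alpha)\le r\left(\frac{2\log(m(1+\eta^2))}{\log(1+\alpha)}+\frac1{\log^2(1+\alpha)}\right).\tag{2}$$

*Proof.* Suppose first that $A_0=0$, and let $b_1,\dots,b_s$ be all the anchors. Each has norm one and distance one from the span of its predecessors. By the Hahn–Banach theorem there are functionals $\phi_i$ of dual norm one with $\phi_i(b_i)=1$ and $\phi_i(b_j)=0$ for $j<i$. The matrix $(\phi_i(b_j))$ is triangular with unit diagonal, so $\phi=(\phi_1,\dots,\phi_s)$ is an isomorphism from $U_T$ to $\mathbb R^s$. Put

$$M_t=\sum_{j=1}^s\phi(b_j)\phi(b_j)^\top+\eta^2\sum_{\tau\in S,\ \tau<t}\phi(g_\tau)\phi(g_\tau)^\top .$$

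Then $\det M_1=1$.

For $g$ in the span of vectors $v_i$, we have

$$g^\top\Big(\sum_iv_iv_i^\top\Big)^\dagger g=\min\Big\{\sum_ic_i^2:\ \sum_ic_iv_i=g\Big\}.$$

Fix $t\in S$, and consider any representation of $\eta g_t$ by the anchors and the vectors $\eta g_\tau$ with $\tau\in S$, $\tau<t$. The anchors chosen after round $t$ are independent modulo $U_{t-1}$, so their coefficients vanish. All the remaining vectors occur in $A_{t-1}$. Hence $p_t\le\eta^2\phi(g_t)^\top M_t^{-1}\phi(g_t)$. The matrix determinant lemma and Hadamard's inequality give

$$\prod_{t\in S}(1+p_t)\le\det M_{T+1}\le\prod_{i=1}^s(M_{T+1})_{ii}\le(r+\eta^2|S|)^r,$$

which is (1) with $m=r$.

If $A_0=(r/d)H$, use $A_{t-1}\succeq A_0+\eta^2\sum_{\tau\in S,\tau<t}g_\tau g_\tau^\top$ instead. This gives $\prod_{t\in S}(1+p_t)\le\det(I+M)$, where $M=\eta^2\sum_{t\in S}A_0^{-1/2}g_tg_t^\top A_0^{-1/2}$. The matrix $M$ has rank at most $r$ and trace at most $\eta^2|S|d/r$. By the AM–GM inequality the determinant is at most $(1+\eta^2|S|d/r^2)^r$, which implies (1) with $m=d/r$.

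For (2), put $u=\nu(\alpha)/r$ and $\lambda=\log(1+\alpha)$. Applying (1) to the rounds counted by $\nu(\alpha)$ gives

$$\lambda u\le\log(m(1+\eta^2))+\log(1+u).$$

Now use $\log(1+u)\le\sqrt u\le\lambda u/2+1/(2\lambda)$. ∎

**Proof of Theorem 1.** Let $F_t^*=\min_{\mathcal X}F_t$. Then $F_0^*\ge0$, and anchor rounds do not decrease $F_t^*$. Rounds with $g_t=0$ can be ignored.

Consider an ordinary round and a point $z\in\mathcal X$. Put $a=\eta g_t^\top x_t$ and $u=\eta g_t^\top(z-x_t)$. Since $g_t$ lies in the range of $A_{t-1}$, optimality of $x_t$ and Cauchy–Schwarz give

$$F_{t-1}(z)-F_{t-1}^*\ge\tfrac12(z-x_t)^\top A_{t-1}(z-x_t)\ge\frac{u^2}{2p_t}.$$

Therefore

$$F_t(z)-F_{t-1}^*\ge a+u+\frac{u^2}{2p_t}+\frac12(a+u)^2.\tag{3}$$

As $|u|\le2\eta$, it follows that $F_t^*-F_{t-1}^*\ge a-\min\{p_t/2,2\eta\}$.

On the other hand, $A_0$ and the anchors each contribute at most $r/2$ to $F_T(x)$, so

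$$F_T^*\le F_T(x)\le\eta\sum_{t\text{ ordinary}}g_t^\top x+\frac{\eta^2}2V_T(x)+r.\tag{4}$$

Each anchor round adds at most $2$ to the regret. Thus

$$\mathrm{Regret}_T(x)\le\frac\eta2V_T(x)+\frac r\eta+2r+\sum_{t\text{ ordinary}}\min\Big\{\frac{p_t}{2\eta},2\Big\}.$$

If $p_t\le\varepsilon$, then $p_t\le(1+\varepsilon)\log(1+p_t)$. By (1), these rounds and the term $r/\eta$ are covered by the second term of the theorem.

The rounds with $p_t>\varepsilon$ remain. If $\eta\le1$, they cost at most $2\nu(\varepsilon)=O(r\mu/\varepsilon^2)$. If $\eta>1$, then by (2) they cost at most

$$\frac{\nu(\varepsilon)}{2\sqrt\eta}+2\nu(\sqrt\eta)=O\left(\frac{r(\mu+\log\eta)}{\varepsilon^2\sqrt\eta}+\frac{r(\mu+\log\eta)}{\log(e+\eta)}\right).$$

Both bounds are covered by the last term of the theorem. ∎

We record the tuned bound. Let $L=\log(emT/V)$ and $\eta=\sqrt{rL/V}$. The logarithm in the second term of Theorem 1 is then at most $L+1+\log(1+L)$, and $(e+\eta)^2\ge e+r\mu/V$. Hence

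$$\mathcal R\le(1+\varepsilon)\Big(1+\frac{1+\log(1+L)}{2L}\Big)\sqrt{rVL}+\frac1{\varepsilon^2}\,O\Big(r+\frac{r\mu}{\log(e+r\mu/V)}\Big).\tag{5}$$

**Proof of Theorem 4.** We aggregate step sizes with a variant of the multi-scale master of [4]. Run copies of Algorithm 1 with $A_0=0$ and $\eta_i=2^i$, for all integers $i$ with $1/(2T)\le2^i\le2T$. Let $\ell_{t,i}$ be the loss of copy $i$. Let $q_i\propto4^{-|i|}$ be a probability vector, and put

$$\gamma_i=\tfrac14\min\{1,\eta_i\},\qquad\omega_{t,i}=q_i\prod_{s\le t}(1-\gamma_i\ell_{s,i}),\qquad\Psi_t=\max_{\lambda\in\mathbb R}\Big\{\lambda-\sum_i\frac{\omega_{t,i}}{\gamma_i}e^{\gamma_i\lambda}\Big\}.$$

At the maximizer $\lambda$ for $\Psi_{t-1}$, the weights $\omega_{t-1,i}e^{\gamma_i\lambda}$ sum to one. Let $x_t$ be the corresponding average of the copies' decisions. Substituting the same $\lambda$ into $\Psi_t$ shows that $g_t^\top x_t\le\Psi_t-\Psi_{t-1}$.

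Taking $\lambda=0$ gives $\Psi_0\ge-12$. Keeping only term $i$ gives $\Psi_T\le(\log(1/\omega_{T,i})-1)/\gamma_i$. Since $-\log(1-u)\le u+u^2$ for $|u|\le1/4$, every $i$ satisfies

$$\mathrm{Regret}_T(x)\le12+\frac{2|i|}{\gamma_i}+\sum_t\big(\ell_{t,i}+\gamma_i\ell_{t,i}^2-g_t^\top x\big).\tag{6}$$

Let $\Lambda=r\log(erT/\bar V)+\log\bar V$. As $r,\bar V\le T$, we have $\sqrt{\Lambda/\bar V}\in[T^{-1/2},2T]$. Choose $\eta=\eta_i$ between $\frac12\sqrt{\Lambda/\bar V}$ and $\sqrt{\Lambda/\bar V}$. If $i\le0$, then $|i|=O(1+\log\bar V)$ and $|i|/\gamma_i=O(\Lambda/\eta)$. If $i>0$, then $|i|/\gamma_i\le4\eta$.

Now apply (3) to this copy. When $p_t\le1/2$, the inequality $\frac12(a+u)^2\ge a^2/4-u^2/2$ yields

$$F_t^*-F_{t-1}^*\ge a+a^2/4-p_t\ge\eta(\ell_{t,i}+\gamma_i\ell_{t,i}^2)-p_t.$$

In every other ordinary round the increment is at least $\eta(\ell_{t,i}+\gamma_i\ell_{t,i}^2)-3\eta$. By (1) and (4), the sum in (6) is at most

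$$\frac\eta2\bar V+\frac r\eta+\frac{3r}{2\eta}\log(r+\eta^2T)+3\nu(1/2)+3r.$$

Here $r\log(r+\eta^2T)\le r\log(rT/\bar V)+r\log(2\Lambda/r)\le3\Lambda$. Also, (2) and $r\log(1+\eta)\le r\log r+\eta$ give $\nu(1/2)=O(r\log(er)+\eta)$. The regret is therefore $O(\eta\bar V+\Lambda/\eta+r\log(er))$, as claimed. ∎

### 5.2 The hard domain

Let $K\ge16$ be a power of two, let $h\ge0$ be an integer, and let $k$ be a positive multiple of $\kappa=K^h$. We define an ordered list of $n=k\max\{h,1\}$ vectors in $\mathbb R^k$, called *queries*.

If $h=0$, the queries are the coordinate vectors, and they have level $0$.

If $h\ge1$, then for each $\ell=1,\dots,h$ we cut $\{1,\dots,k\}$ into consecutive *blocks of level $\ell$*, each of length $K^\ell$. Blocks of level $1$ are *leaves*. Let $W$ be the $K\times K$ Sylvester–Hadamard matrix, with entries $\pm1$. The queries of a block of level $\ell$ are the rows of $2^{-\ell}W^{\otimes\ell}$, placed on that block. Order the queries by the right endpoint of their block, breaking ties by increasing level and then arbitrarily.

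The $k$ queries of level $h$ are the *top* queries. They are orthogonal and have Euclidean length

$$\Gamma=(\sqrt K/2)^h.$$

Prescribing $\lfloor Jw^\top\theta\rfloor$ for every top query $w$ thus confines $\theta$ to a set of volume $(J\Gamma)^{-k}$.

The *label* of $\theta\in[0,1)^k$ at a query $w$ is $\lfloor w^\top\theta\rfloor$. Write $\theta\sim_w\bar\theta$ if the two points have the same labels at all queries strictly before $w$. The classes of $\sim_w$ are convex.

**Lemma 7.** *Put $r_0=d_0=k+1$ if $h=0$, and put $r_0=k+k/K$ and $d_0=4\kappa^4r_0$ otherwise. There are a bounded piecewise affine map $\Phi:[0,1)^k\to\mathbb R^{d_0}$ and vectors $f(w,\bar\theta)\in\mathbb R^{d_0}$ such that:*

*(a) $|f(w,\bar\theta)^\top\Phi(\theta)|\le1$ for all queries $w$ and all $\theta,\bar\theta\in[0,1)^k$;*

*(b) $f(w,\bar\theta)^\top\Phi(\theta)=w^\top(\theta-\bar\theta)/(2K)$ whenever $\theta\sim_w\bar\theta$;*

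*(c) for each $\theta$, the set $\{f(w,\bar\theta):w\text{ a query},\ \bar\theta\sim_w\theta\}$ has rank at most $r_0$.*

*Proof.* For $h=0$, take $\Phi(\theta)=(\theta,1)$ and $f(w,\bar\theta)=(w,-w^\top\bar\theta)/(2K)$. Assume now that $h\ge1$.

The *history* of $\theta$ at a leaf $B$ lists its labels at those queries whose blocks lie entirely to the left of $B$ and inside the same level-$h$ block as $B$. A given leaf has at most $(\kappa+1)^{\kappa h}\le e^{\kappa^2}$ histories.

Assign to these histories unit vectors in $\mathbb R^{4\kappa^4}$ whose pairwise inner products are at most $1/\kappa$ in absolute value. Normalized random sign vectors succeed with positive probability, because by Hoeffding's inequality each of the fewer than $e^{2\kappa^2}/2$ pairs fails with probability at most $2e^{-2\kappa^2}$. Let $\psi_B(\theta)$ be the vector assigned to the history of $\theta$ at $B$. Writing $\theta_B,w_B$ for restrictions to $B$, define

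$$\Phi(\theta)=\bigoplus_B\psi_B(\theta)\otimes(\theta_B,1),\qquad f(w,\bar\theta)=\frac1{2K}\bigoplus_B\psi_B(\bar\theta)\otimes(w_B,-w_B^\top\bar\theta_B).$$

If $w$ belongs to a block $I$ of level $\ell$, then

$$2K\,f(w,\bar\theta)^\top\Phi(\theta)=\sum_{B\subseteq I}\langle\psi_B(\theta),\psi_B(\bar\theta)\rangle\,w_B^\top(\theta_B-\bar\theta_B).\tag{7}$$

When $\theta\sim_w\bar\theta$, the histories agree at all leaves of $I$, which proves (b). In that case $f(w,\bar\theta)$ also lies in $\bigoplus_B\psi_B(\theta)\otimes\mathbb R^{K+1}$. This space has dimension $r_0$, which proves (c).

For (a), the leaves where the histories differ contribute at most $\|w\|_1/\kappa\le1$ to (7) in absolute value. The leaves where they agree form an initial segment of $I$, because each history contains the earlier ones. Suppose this segment is nonempty, and let $B$ be its last leaf. That leaf contributes at most $K2^{-\ell}$.

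The part of $I$ to the left of $B$ is a disjoint union of at most $K-1$ blocks of each level $i=1,\dots,\ell-1$. By the tensor structure, the restriction of $w$ to such a block is $\pm2^{i-\ell}$ times one of that block's queries $w'$. The labels at $w'$ are part of the history at $B$, so $|w'^\top(\theta-\bar\theta)|<1$. Altogether, (7) has absolute value at most

$$1+K\sum_{i=0}^{\ell-1}2^{i-\ell}\le2K.\qquad∎$$

### 5.3 Two adversaries

The first adversary turns almost all the information in the top queries into regret.

**Lemma 8.** *Suppose that $r_0\le r$ and $d_0\le d$. Let $\beta\in(0,1/2]$, and put*

$$Q=\lfloor T/n\rfloor,\qquad J=\lfloor\beta\sqrt Q/(2K)\rfloor.$$

*If $J\ge2$, then with $E=k\log(J\Gamma)$,*

$$\mathcal R(d,r,T,V)\ge\Big(1-\frac{4n}E\Big)\min\Big\{\frac E\beta,\ \sqrt{2(1-\beta)EV}\Big\}.$$

*Proof.* Let $\mathcal X$ be the closed convex hull of $0$ and the range of $\Phi$. Draw $\theta$ uniformly from $[0,1)^k$. The adversary spends $Q$ rounds on each query in order, and keeps a transcript of signs and integers.

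In a round $t$ devoted to $w$, let $\bar\theta_t$ be the mean of $\theta$ given the transcript so far, and put $X_t=f(w,\bar\theta_t)^\top\Phi(\theta)\in[-1,1]$. Draw and record a sign $\sigma_t$ whose mean, given $\theta$ and the past, is $\beta X_t$. Play

$$g_t=-\sigma_tf(w,\bar\theta_t).$$

After the $Q$ rounds, record $z_w=\lfloor J_ww^\top\theta\rfloor$, where $J_w=J$ for top queries and $J_w=1$ otherwise. Leftover rounds have zero loss.

Since $J_w$ is an integer, $z_w$ determines the label at $w$. Convexity of the classes then gives $\bar\theta_t\sim_w\theta$. By Lemma 7 the sequence is admissible and $X_t=w^\top(\theta-\bar\theta_t)/(2K)$. Thus $\sigma_t$ is unbiased given the earlier transcript, and every learner has expected total loss zero.

*The integers carry little information.* Average over the rounds of $w$ to form

$$\hat v=\frac1Q\sum_t\Big(w^\top\bar\theta_t+\frac{2K}\beta\sigma_t\Big)=w^\top\theta+\frac{2K}{\beta Q}\sum_t(\sigma_t-\beta X_t).$$

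This estimate is determined by the transcript before $z_w$. Given $\theta$, the last sum consists of martingale differences of variance at most one. Hence $\mathbb E(\hat v-w^\top\theta)^2\le4K^2/(\beta^2Q)\le J^{-2}$, and so $\mathbb E|z_w-\lfloor J_w\hat v\rfloor|\le2$.

Let $P_w$ be the probability of the realized value of $z_w$ given the earlier transcript. Gibbs' inequality, applied with the distribution $z\mapsto\frac13\,2^{-|z-\lfloor J_w\hat v\rfloor|}$ on the integers, gives $\mathbb E\log(1/P_w)\le\log12<3$. Therefore $Z=\sum_w\log(1/P_w)$ is nonnegative and has mean at most $3n$.

*The signs carry the rest.* By Bayes' rule, the final posterior density at the true point is

$$\rho(\theta)=e^Z\prod_t(1+\beta\sigma_tX_t).$$

The set where $\rho>0$ has volume at most $e^{-E}$, so $\mathbb E[1/\rho(\theta)]\le e^{-E}$. Put $Y=\max\{0,E-\log\rho(\theta)\}$. Then $\mathbb EY\le\mathbb E[e^E/\rho(\theta)]\le1$.

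Let $G=\sum_t\sigma_tX_t$ and $S=\sum_tX_t^2$. The point $\Phi(\theta)$ has total loss $-G$, and $V_T(\Phi(\theta))=S$. For $|u|\le\beta$ we have $\log(1+u)\le u-u^2/2+|u|^3/3\le u-(1-\beta)u^2/2$. It follows that

$$\beta G\ge\frac{(1-\beta)\beta^2}2S+E-Y-Z.\tag{8}$$

*Choosing the comparator.* Put $\xi=\max\{0,1-(Y+Z)/E\}$. Then $\xi\le1$ and $\mathbb E\xi\ge1-4n/E$. If $\xi=0$, use the comparator $0$. Otherwise, (8) and the AM–GM inequality give

$$G\ge\xi E/\beta,\qquad G\ge\sqrt{2(1-\beta)\xi ES},$$

and we use $x=\min\{1,\sqrt{V/S}\}\,\Phi(\theta)$. In both cases the comparator lies in $\mathcal X$, satisfies $V_T\le V$, and has total loss at most $-\xi\min\{E/\beta,\sqrt{2(1-\beta)EV}\}$. Taking expectations proves the lemma. ∎

The second adversary handles small $V$.

**Lemma 9.** *Let $K=2^{26}$ and $h\ge1$, and suppose that $r_0<r$ and $d_0<d$. With $J=\lceil\sqrt{n/V}\rceil$,*

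$$\mathcal R(d,r,T,V)\ge\frac1{4K}\min\Big\{T,\ \frac{5n}{\log(KJ)}\Big\}.$$

*Proof.* Use the closed convex hull of the range of $\Phi$. Append a constant coordinate, which allows affine losses at the price of one dimension and one unit of rank.

The adversary maintains a convex set $C$, initially $[0,1)^k$, on which the labels of all processed queries are constant. At query $w$, let $\bar\theta$ be the centroid of $C$, let $f=f(w,\bar\theta)$, and let $x$ be the learner's next decision. Put $v=w^\top\bar\theta+2Kf^\top x$.

If some label at $w$ occupies at least a tenth of the volume of $C$, restrict $C$ to that label and move on without playing a round.

Otherwise, more than half the volume has a label at distance at least $3$ from $\lfloor v\rfloor$. On that part, $|w^\top\theta-v|\ge2$. By Lemma 7(a,b), $\lfloor Jw^\top\theta\rfloor$ takes at most $4KJ+1\le5KJ$ values on $C$. Restrict $C$ to a value occurring in that part which keeps at least a fraction $1/(10KJ)$ of the volume. Let $\theta^\circ$ be the new centroid, and play the loss

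$$z\mapsto\tfrac12\,\mathrm{sign}(v-w^\top\theta^\circ)\,f^\top(z-\Phi(\theta^\circ)).$$

The learner pays $|v-w^\top\theta^\circ|/(4K)\ge1/(2K)$. For every surviving $\theta$, the loss of $\Phi(\theta)$ is at most $1/(4KJ)$ in absolute value.

Stop when the queries or the $T$ rounds run out, and pad with zero losses. The sequence is admissible by Lemma 7. If $n'\le n$ rounds were played, any survivor has $V_T\le n/J^2\le V$, and the regret against it is at least $n'/(4K)$. Either $n'=T$, or all queries were processed and

$$10^{-n}(KJ)^{-n'}\le\mathrm{vol}(C)\le\Gamma^{-k}=2^{-12n}\le e^{-8n}.$$

In the latter case $n'\ge5n/\log(KJ)$. ∎

### 5.4 The minimax theorems

**Proof of Theorem 2.** The upper bound follows from (5) with $\varepsilon=1$ and from $\mathcal R\le2T$.

For the lower bound fix $K=2^{26}$. Let $h$ be the largest positive integer with $4K^{4h}\le m$, and let $k$ be the largest multiple of $\kappa$ not exceeding $r/2$. Then $r_0<r$ and $d_0<mr\le d$. If there is no such $h$, take $h=0$ and $k=r-1$. In both cases $k\ge r/4$ and $n=\Theta(r\mu)$. The middle term of the theorem therefore has the order of

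$$\Xi=\frac n{\log(e+n/V)}.$$

*The term $r$.* Use the cube $[0,1]^{r-1}$ with a constant coordinate appended. In round $j\le\min\{T,r-1\}$, play whichever of the losses $x(j)$ and $1-x(j)$ is larger at the learner's point. Some vertex has zero loss in every round, so $\mathcal R\ge\frac12\min\{T,r-1\}$.

*The term $\Xi$.* If $h\ge1$, Lemma 9 gives $\mathcal R=\Omega(\min\{T,\Xi\})$. If $h=0$, the same follows from the previous paragraph, since $\Xi<r$.

*The square root.* It remains to prove that $\sqrt{rVL}=O(\mathcal R+\Xi)$, where $L=\mu+\log(T/V)$. We use the elementary estimate

$$\sqrt{nV\log(e+n/V)}=O(\Xi)\qquad\text{when }V=O(n).\tag{9}$$

Let $C_0$ be a large absolute constant. If $T\le4C_0n$, then $rL=O(n\log(e+n/V))$, and (9) finishes the proof.

Suppose that $T>4C_0n$. We may assume $V\le T/C_0$, since lowering $V$ to this value cannot increase $\mathcal R$ and changes $\sqrt{rVL}$ and $\Xi$ only by constant factors. Apply Lemma 8 with $\beta=\sqrt{n/V_1}$, where $V_1=\max\{V,4n\}$. We have $T/V_1\ge C_0$ and $\beta^2Q\ge T/(2V_1)$. For large enough $C_0$, this gives $J\ge(T/V_1)^{1/4}\ge e^8$. Consequently

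$$E\ge8n,\qquad E=\Omega\big(r\mu+r\log(T/V_1)\big),\qquad E/\beta\ge\sqrt{8EV},$$

and the lemma yields $\mathcal R\ge\frac12\sqrt{EV}$. Hence

$$\sqrt{rVL}=O(\mathcal R)+\sqrt{rV\log(V_1/V)}.$$

The last term vanishes if $V\ge4n$, and is $O(\Xi)$ by (9) otherwise. ∎

**Proof of Theorem 3.** Under the hypotheses, $L\sim\log(mT/V)\to\infty$ and $r\mu=o(\sqrt{rVL})$. The upper bound follows from (5), since $\varepsilon$ is arbitrary.

For the lower bound, suppose first that $d\ge r^5$, so that $m=r$. Choose:

- $K$ to be the largest power of two not exceeding $\log\min\{r,T/V\}$;
- $h$ to be the largest integer with $K^{h+1}\le r$;
- $k$ to be the largest multiple of $\kappa$ with $k(1+1/K)\le r$.

Then $K\to\infty$ and $r/K^2<\kappa\le r/K$. Thus $k\sim r$, $r_0\le r$ and $d_0\le r^5$. Moreover,

$$\log\Gamma=h\big(\tfrac12\log K-\log2\big)\sim\tfrac12\log r,\qquad n=kh=o(r\log r).$$

Apply Lemma 8 with $\beta=\sqrt{n/V}\to0$. Since $\beta^2Q\sim T/V$, we have $\log J\sim\frac12\log(T/V)$. Therefore $2E\sim r\log(rT/V)$ and $n/E\to0$. In particular, $E/\beta\ge\sqrt{2EV}$ eventually, and

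$$\mathcal R\ge(1-o(1))\sqrt{2EV}=(1-o(1))\sqrt{rV\log(rT/V)}.$$

If instead $\log m=o(\log(T/V))$, take $K=16$, $h=0$ and $k=r-1$. The same choice of $\beta$ gives $n/E\to0$ and $2E\sim r\log(T/V)\sim r\log(mT/V)$, and the conclusion follows in the same way. ∎

**Proof of Theorem 5.** For the upper bounds, run Algorithm 1 with $A_0=0$ and use (5) with $m=r$, together with the trivial bound $2T$.

For the lower bounds, use the adversaries above with dimension $r^5$, rank $r-1$, horizon $T'=\lfloor T/3\rfloor$ and budget $V'=\min\{V,T'\}$. Each adversary has only finitely many possible loss sequences. For each sequence, select a point of least total loss among those with $V_{T'}\le V'$, and make the selected points the experts. A distribution over experts has the same loss as its barycenter. Hence every learner suffers the stated regret, on some sequence, against the expert $i$ selected for that sequence.

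In each of the remaining $T-T'\ge2T'$ rounds, give loss $0$ to $i$ and loss $1$ to every other expert. This makes $i$ a best expert and raises the rank by at most one. It does not change the squared losses of $i$ or reduce the regret against $i$. Replacing $(r,T,V)$ by $(r-1,T',V')$ changes the rate in Theorem 2 by a constant factor and the expression in Theorem 3 by a factor $1+o(1)$. ∎
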